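# Fluctuations of the Remotest-Set Algorithm for Feasibility Problems with Infinitely Many Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Zaslavski's remotest-set algorithm for a consistent, possibly infinite, family of sets in a Hilbert space. The algorithm is known to make $O(\epsilon^{-2})$ steps of length at least $\epsilon$. We ask how much of this estimate survives for jumps, that is, displacements over non-overlapping time intervals of any duration. If the selection errors are $O(k^{-1/2})$, then the image of a trajectory under a Hilbert–Schmidt operator $T$ makes $O(\|T\|_2^2\epsilon^{-2})$ jumps of size $\epsilon$, uniformly over all families of sets. Examples with two convex sets show that, in infinite dimensions, the factor $\|T\|_2^2$ is optimal for every $T$ and no other bounded operator satisfies an $O(\epsilon^{-2})$ estimate. They also show that the quadratic variation of a single coordinate has no uniform bound. In $\mathbb R^d$, $d\ge2$, the worst-case number of jumps for small $\epsilon$ is $d\epsilon^{-2}$, up to a factor $O(\log^3(1/\epsilon))$.

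**Keywords:** convex feasibility problem; Hilbert–Schmidt operator; jump inequality; remotest set control; self-contracted curve

**MSC:** 47H09; 47J25; 90C25

## 1. Introduction

The convex feasibility problem asks for a common point of closed convex sets $C_\alpha$, $\alpha\in\mathcal A$, in a Hilbert space. Projection methods for it are surveyed in [1]. The method that always projects onto the remotest set is studied in [2–5].

Zaslavski [6] considered an inexact form of this method for arbitrary families in a metric space. It uses maps $P_\alpha$ onto $C_\alpha$ that satisfy assumption (A1) below with a constant $\bar c$, and tolerances $\Delta_k\to0$.

Initialization: fix a point $x_0$.

Iterative step: find $\alpha(k)\in\mathcal A$ for which $x_{k+1}=P_{\alpha(k)}(x_k)$ satisfies

$$\|x_k-x_{k+1}\|\ge\sup\{\|x_k-P_\alpha(x_k)\|:\ \alpha\in\mathcal A\}-\Delta_{k+1}.\tag{1}$$

The proof of Theorem 1 in [6] shows that, if $x_0$ is within distance $R$ of a solution, then at most $R^2\bar c^{-1}\epsilon^{-2}$ steps have length at least $\epsilon$. This bound does not depend on the family. It does not give convergence, since many short steps can add up to a long displacement. The estimates in [6] for the distance to the solution set require bounded regularity and depend on the family. Two lines meeting at a small angle show that such dependence is unavoidable.

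A natural strengthening is to count $\epsilon$-jumps, that is, non-overlapping time intervals over which the iterate moves by at least $\epsilon$. A sequence is Cauchy exactly when all these counts are finite. Jump and variation inequalities are the standard substitute for rates of convergence for martingales and ergodic averages [7,8].

For projection methods, the trajectories converge weakly [2,4], but Hundal [9] found two sets for which they do not converge in norm. The number of jumps can therefore be infinite. In totally bounded spaces, rates of metastability are available [10]. Alternating projections generate self-contracted sequences [11], whose length in $\mathbb R^d$ is at most a dimension-dependent multiple of their diameter [12,13]. We know of no earlier jump inequality for the remotest-set algorithm with an arbitrary family, and of no corresponding lower bound.

The present paper works in a Hilbert space and proves the following.

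- If $\Delta_k=O(k^{-1/2})$, then $\{Tx_k\}$ makes $O(\|T\|_2^2\epsilon^{-2})$ jumps for each Hilbert–Schmidt operator $T$ (Theorem 1). Operators of rank one give a uniform form of weak convergence. For monotone tolerances, the condition on $\Delta_k$ is necessary already in $\mathbb R^3$ (Example 1).
- In infinite dimensions, two convex sets give a matching lower bound for every $T$. Moreover, the jump inequality cannot be strengthened to a bound on the sum of squared jumps, even for a single coordinate (Theorem 2). For steps, this stronger bound is the basis of [6].
- In $\mathbb R^d$, $d\ge 2$, the resulting bound $O(d\epsilon^{-2})$ is optimal up to a cubed logarithm (Theorem 3).

## 2. Preliminaries and the First Main Result

Let $X$ be a real Hilbert space. For each $\alpha$ in a nonempty set $\mathcal A$, let $C_\alpha\subset X$ be closed and let $P_\alpha:X\to C_\alpha$. We suppose throughout that there is a point $\widehat z\in\cap_{\alpha}C_\alpha$ and that the following assumption of [6] holds.

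(A1) There is $\bar c\in(0,1]$ such that, for all $\alpha\in\mathcal A$, $z\in C_\alpha$ and $x\in X$,

$$\|z-x\|^2\ge\|z-P_\alpha(x)\|^2+\bar c\|x-P_\alpha(x)\|^2.$$

Nearest-point projections onto closed convex sets satisfy (A1) with $\bar c=1$.

A *trajectory* is a sequence $x=\{x_k\}_{k\ge0}$ generated by (1), where $\Delta_k\ge0$. It is *exact* if (1) holds with all $\Delta_k=0$. An exact trajectory is admissible for every sequence of tolerances.

A *system* is a finite collection of intervals $[s_j,t_j]$ with integer ends $0\le s_1<t_1\le s_2<t_2\le\dots\le s_N<t_N$. For a sequence $y=\{y_k\}$, let $J_\epsilon(y)$ be the supremum of $N$ over all systems such that $\|y_{t_j}-y_{s_j}\|\ge\epsilon$ for every $j$. Put

$$V_p(y)=\sup\sum_j\|y_{t_j}-y_{s_j}\|^p,$$

where the supremum is over all systems. We write $V_p(y;m,n)$ if only systems in $[m,n]$ are allowed.

For a bounded operator $T$ on $X$, we denote its Hilbert–Schmidt norm by $\|T\|_2\in[0,\infty]$ and set $Tx=\{Tx_k\}$. If $T$ is compact with singular values $\sigma_i$, put

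$$\Sigma_T(\lambda)=\sum_{i:\ \sigma_i\ge\lambda}\sigma_i^2 .$$

**Theorem 1.** *Let $R>0$ and $D\ge0$. Assume that $\Delta_k\le Dk^{-1/2}$ for all $k\ge1$ and that a trajectory $x$ satisfies $\|x_0-\widehat z\|\le R$. Set*

$$E=R^2/\bar c,\qquad \Gamma=E+D\sqrt E .$$

*Then, for each Hilbert–Schmidt operator $T$ and each $\epsilon>0$,*

$$J_\epsilon(Tx)\le5000\,\Gamma\,\|T\|_2^2\,\epsilon^{-2}.$$

We first collect some estimates. Put

$$a_k=\|x_{k+1}-x_k\|,\qquad r_k=\sup_\alpha\|x_k-P_\alpha(x_k)\|.$$

By (1) and (A1),

$$\|x_k-\widehat z\|\le R,\qquad\sum_ka_k^2\le E,\qquad a_k\le r_k\le a_k+\Delta_{k+1}.\tag{2}$$

Assumption (A1) also gives $\|y-P_\alpha(y)\|\le2\|y-z\|$ for $z\in C_\alpha$. Taking $y=x_{k+1}$ and $z=P_\alpha(x_k)$, we obtain

$$r_{k+1}\le4r_k.\tag{3}$$

For arbitrary $k,m\ge0$, the point $z=P_{\alpha(k)}(x_m)$ lies in $C_{\alpha(k)}$ and within distance $r_m$ of $x_m$. Hence

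$$\begin{aligned}\|x_{k+1}-x_m\|^2-\|x_k-x_m\|^2&=\|x_{k+1}-z\|^2-\|x_k-z\|^2+2\langle x_{k+1}-x_k,z-x_m\rangle\\&\le2a_kr_m-\bar ca_k^2.\end{aligned}\tag{4}$$

Summing over $k$ yields

$$\|x_n-x_m\|^2\le2r_m\sum_{k=m}^{n-1}a_k,\qquad m\le n.\tag{5}$$

The residuals $r_k$ need not decrease. The next lemma controls the trajectory while they rise and fall.

**Lemma 1.** *For all $m<n$,*

$$V_2(x;m,n)\le100\sum_{k=m}^{n-1}a_k\max\{r_k,r_m\}.$$

**Proof.** If $r_m=0$, then the trajectory is constant from time $m$ on, by (5). Assume that $r_m>0$. For $k\ge m$, let $\beta_k$ be the least number of the form $2^ir_m$, $i=0,1,\dots$, that is at least $r_k$. In view of (3),

$$\beta_m\le\beta_k\le2\max\{r_k,r_m\},\qquad\beta_{k+1}\le4\beta_k.$$

Put $S=\sum_{k=m}^{n-1}a_k\beta_k$ and fix a system in $[m,n]$. Let $q_j$ be the first index at which $\beta$ attains its minimum over $[s_j,t_j]$. By (5),

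$$\sum_j\|x_{t_j}-x_{q_j}\|^2\le2S.\tag{6}$$

Consider now those $j$ for which $q_j>s_j$. Let $p_j$ be the last index in $[m,q_j-1]$ with $\beta_{p_j}\le\beta_{q_j}$. It exists because $m$ is such an index. Then $p_j<s_j$ and

$$\beta_k\ge2\beta_{q_j},\qquad p_j<k<q_j.\tag{7}$$

This applies to $k=p_j+1$, so $\beta_{q_j}\le2\beta_{p_j}$. Thus $\beta_{q_j}\le2\beta_k$ for all $k\in[p_j,q_j)$. Comparing both $x_{s_j}$ and $x_{q_j}$ with $x_{p_j}$ by means of (5), we get

$$\|x_{q_j}-x_{s_j}\|^2\le8\beta_{q_j}\sum_{k=p_j}^{q_j-1}a_k.$$

Suppose that $i<j$ and $k\in[p_i,q_i)\cap[p_j,q_j)$. Then $p_j\le k<q_i\le s_j<q_j$, and (7) gives $\beta_{q_i}\ge2\beta_{q_j}$. Therefore, for fixed $k$, the sum of $\beta_{q_j}$ over all $j$ with $k\in[p_j,q_j)$ is at most $4\beta_k$. It follows that

$$\sum_j\|x_{q_j}-x_{s_j}\|^2\le32S.$$

Together with (6) and Minkowski's inequality, this gives $\sum_j\|x_{t_j}-x_{s_j}\|^2\le50S$, as required. □

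We use the following splitting twice. Let $G$ be a set of nonnegative integers containing $0$. A *gap* of $G$ is a closed interval between consecutive elements of $G$, or $[\max G,\infty)$ if $G$ is finite. Cut an interval $[s,t]$ at the first and last points of $G$ that it contains, if there are any. This produces at most three pieces, each of which lies in a gap or has both ends in $G$.

**Proof of Theorem 1.** We use as reference points those iterates for which $r_m\sum_{k<m}a_k$ is bounded. This idea goes back to Jones [14]. Put

$$\Lambda=2\sqrt E+D,\qquad G=\{k\ge0:\ a_k\le\Lambda(k+1)^{-1/2}\}.$$

By (2), we have $0\in G$ and

$$r_k\le2\Lambda(k+1)^{-1/2}\ \text{ for }k\in G,\qquad r_k\le2a_k\ \text{ for }k\notin G.\tag{8}$$

Take a system with $\|T(x_{t_j}-x_{s_j})\|\ge\epsilon$ for all $j$. Replace each interval by one of its pieces over which $Tx$ moves by at least $\epsilon/3$. Let $N_1$ be the number of chosen pieces that lie in gaps, and let $N_2$ be the number of the others.

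We first bound $N_1$. If $g\in G$ and $g+1,\dots,k\notin G$, then

$$E\ge\frac{(k-g)\Lambda^2}{k+1}\ge\frac{4E(k-g)}{k+1},$$

so $g+1\ge\frac34(k+1)$. Hence $G$ is infinite and, by (8), $r_g\le3a_k$. For a gap $[g,g']$ with $g'>g+1$, Lemma 1 now gives

$$V_2(x;g,g')\le100\Big(3a_ga_{g+1}+3\sum_{k=g+1}^{g'-1}a_k^2\Big)\le500\sum_{k=g}^{g'-1}a_k^2.$$

The resulting bound is trivial if $g'=g+1$. Summing over the gaps, we obtain

$$N_1(\epsilon/3)^2\le500E\|T\|^2\le500\Gamma\|T\|_2^2.\tag{9}$$

Next we bound $N_2$. For $m\in G$, put $\varphi_m(k)=\|x_k-x_m\|^2$. By (4), (2) and (8), the positive increments of $\varphi_m$ on $[0,m]$ have sum at most $2r_m\sqrt{mE}\le4\Lambda\sqrt E$. Since $\varphi_m(0)\le4R^2$ and $\varphi_m(m)=0$,

$$\sum_{k=0}^{m-1}|\varphi_m(k+1)-\varphi_m(k)|\le4R^2+8\Lambda\sqrt E\le20\Gamma.\tag{10}$$

Denote the remaining pieces again by $[s_j,t_j]$, $j=1,\dots,N_2$, and put $v_j=x_{t_j}-x_{s_j}$. Their ends lie in $G$, and

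$$2\langle v_i,v_j\rangle=[\varphi_{s_j}(t_i)-\varphi_{s_j}(s_i)]-[\varphi_{t_j}(t_i)-\varphi_{t_j}(s_i)].$$

By (10), $\sum_{i=1}^{j-1}|\langle v_i,v_j\rangle|\le20\Gamma$ for each $j$. Also, $\|v_j\|^2\le4\Gamma$. Hence the positive numbers $\rho_j=\sum_i|\langle v_i,v_j\rangle|$ satisfy

$$\sum_j\rho_j\le44\Gamma N_2.\tag{11}$$

We apply Selberg's inequality (see [15]):

$$\sum_j\rho_j^{-1}\langle u,v_j\rangle^2\le\|u\|^2,\qquad u\in X.$$

To verify it, put $\xi_j=\langle u,v_j\rangle/\rho_j$, note that $\|\sum\xi_jv_j\|^2\le\sum\xi_j^2\rho_j$, and expand $\|u-\sum\xi_jv_j\|^2\ge0$.

Take $u=T^*e$ and sum over $e$ in an orthonormal basis. By (11) and the Cauchy–Schwarz inequality,

$$\|T\|_2^2\ge\sum_j\frac{\|Tv_j\|^2}{\rho_j}\ge\frac{\epsilon^2}{9}\cdot\frac{N_2}{44\Gamma}.$$

Together with (9), this gives $N_1+N_2\le4896\,\Gamma\|T\|_2^2\epsilon^{-2}$. □

**Proposition 1.** *Under the assumptions of Theorem 1, the following assertions hold.*

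*(i) For each unit vector $e$, $J_\epsilon(\{\langle x_k,e\rangle\})\le5000\,\Gamma\epsilon^{-2}$.*

*(ii) If $X=\mathbb R^d$, then $J_\epsilon(x)\le5000\,\Gamma d\,\epsilon^{-2}$.*

*(iii) If $T$ is compact, then $J_\epsilon(Tx)\le20000\,\Gamma\epsilon^{-2}\,\Sigma_T(\epsilon/(4R))$.*

*(iv) If $p>2$, then $V_p(Tx)\le\frac{5000p}{p-2}\,\Gamma\|T\|_2^2(2R\|T\|)^{p-2}$.*

**Proof.** For (i) and (ii), take $T=\langle\cdot,e\rangle e$ and the identity, respectively.

For (iii), remove the singular values below $\epsilon/(4R)$ from $T$. This changes each vector $T(x_t-x_s)$ by at most $\epsilon/2$, so Theorem 1 applies with $\epsilon/2$.

For (iv), use $V_p(Tx)\le\int_0^{2R\|T\|}p\lambda^{p-1}J_\lambda(Tx)\,d\lambda$. □

**Example 1.** Let $\Delta_k$ decrease to zero, with $\sup_kk\Delta_k^2=\infty$. We show that $J_1(x)$ has no uniform bound for nearest-point projections onto planes in $\mathbb R^3$, with $R=1$.

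Write points as $(y,h)\in\mathbb C\times\mathbb R$. For large $n$, put

$$\kappa=\Delta_{2n}/2\le1,\qquad\mu=\frac{\kappa^2}{1+\kappa^2},\qquad\Theta=n\mu\ge n\Delta_{2n}^2/8.$$

We can make $\Theta\ge1$ as large as we wish. Define $\omega\in(0,\pi/6]$ by $\sin\omega=1/(2\sqrt\Theta)$, and set

$$\zeta=1-\mu\sin^2\omega+i\mu\sin\omega\cos\omega,\qquad\nu_k=(\sin\omega-i\cos\omega)\,\zeta^k/|\zeta|^k.$$

The family consists of the plane $\{h=0\}$ and the planes $\{h=\kappa\langle\nu_k,y\rangle\}$, $0\le k<n$. All of them contain $\widehat z=0$. Projecting $(y,0)$ onto the $k$th plane and back onto $\{h=0\}$ gives $(y-\mu\langle\nu_k,y\rangle\nu_k,0)$. Starting from $(1,0)$, we thus obtain $x_{2k}=(\zeta^k,0)$ for $k\le n$.

Each of $x_0,\dots,x_{2n}$ lies in the unit ball and on one of the planes. It is therefore within distance $2\kappa=\Delta_{2n}$ of every plane, so (1) holds for $k<2n$. From then on we use exact selection.

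For $k\le n$ we have $|\zeta^k|\ge1-n\mu\sin^2\omega=3/4$. Moreover, $\frac14\mu\sin\omega\le\arg\zeta\le\pi/4$, so the total angle $n\arg\zeta$ is at least $\sqrt\Theta/8$. Each advance of the angle by an amount in $[\pi/2,3\pi/4]$ is a jump of size greater than $1$. Hence $J_1(x)\to\infty$ as $\Theta\to\infty$.

## 3. The Second Main Result

We keep the notation of Section 2 and fix $R>0$. A *two-set trajectory* is an exact trajectory for two closed convex sets and their nearest-point projections, such that $\|x_0-\widehat z\|\le R$ for some common point $\widehat z$. For such a trajectory we may take $\Gamma=R^2$.

**Theorem 2.** *Let $X$ be infinite-dimensional.*

*(i) For each compact operator $T$ and each $\epsilon>0$, there is a two-set trajectory with*

$$J_\epsilon(Tx)\ge\frac{R^2}{56\,\epsilon^2}\,\Sigma_T(6\epsilon/R).$$

*(ii) If $T$ is bounded and not compact, then there is $\epsilon>0$ for which $J_\epsilon(Tx)$ is unbounded over two-set trajectories.*

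*(iii) For each unit vector $e$, the quantity $V_2(\{\langle x_k,e\rangle\})$ is unbounded over two-set trajectories.*

Assertion (i) matches Proposition 1(iii), up to absolute constants in the factor and in the cutoff. Assertion (iii) shows that no uniform bound like Proposition 1(iv) holds for $p=2$.

In what follows, curves are continuous and piecewise $C^1$. A curve $\gamma$ on $[0,L]$ is *self-contracted* if $t\mapsto\|\gamma(t)-\gamma(u)\|$ is nonincreasing on $[0,u]$ for each $u$. Durand-Cartagena and Lemenant [16] showed that sufficiently smooth, strongly self-contracted curves are gradient curves of convex functions. We need an analogue for projections.

**Lemma 2.** *Let $\gamma:[0,L]\to Y$ be a self-contracted curve in a Hilbert space, let $0\le\tau_1\le\dots\le\tau_N\le L$, and let $\eta>0$. In $Y\times\mathbb R^2$ there exist a hyperplane and a polytope with a common point $\widehat z$, an exact trajectory of nearest-point projections onto them, and indices $k_1\le\dots\le k_N$ such that*

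$$\|x_0-\widehat z\|\le\|\gamma(0)-\gamma(L)\|+\eta,\qquad\|x_{k_j}-(\gamma(\tau_j),0,0)\|\le\eta\ \text{ for all }j.$$

**Proof.** Let $B$ be a Lipschitz constant of $\gamma$ and put $b=\eta/(2L)$. For a large integer $n$, set $\delta=L/n$ and

$$y_i=(\gamma(i\delta),\,bi\delta)\in Y\times\mathbb R,\qquad0\le i\le n.$$

We claim that, if $n$ is large enough,

$$\langle y_{i+1}-y_i,\ y_l-y_{i+1}\rangle>0,\qquad i+1<l\le n.\tag{12}$$

Self-contractedness gives $\langle\gamma'(t-),\gamma(u)-\gamma(t)\rangle\ge0$ for $u>t$, and hence $\langle\gamma'(t-),\gamma'(t+)\rangle\ge0$. By the piecewise continuity of $\gamma'$, there is $\delta_0>0$ such that $\langle\gamma'(t),\gamma'(u)\rangle\ge-b^2/2$ whenever $|t-u|\le\delta_0$ and both derivatives exist. If $(l-i)\delta\le\delta_0$, then (12) follows by double integration.

Suppose that $(l-i)\delta>\delta_0$. The inequality $\|\gamma((i+1)\delta)-\gamma(l\delta)\|\le\|\gamma(i\delta)-\gamma(l\delta)\|$ shows that the $Y$-components contribute at least $-B^2\delta^2/2$ to (12). The last components contribute at least $b^2\delta(\delta_0-\delta)$. The sum is positive for small $\delta$, which proves the claim. Fix $n\ge2$ so that (12) holds and $B\delta\le\eta/2$.

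Put $\ell_i=\|y_{i+1}-y_i\|$ and $\nu_i=(y_{i+1}-y_i)/\ell_i$. We choose heights $1=H_0>\dots>H_{n-1}>H_n=0$, with slopes $w_i=(H_i-H_{i+1})/\ell_i$, such that for each $i\le n-2$,

$$H_{i+1}\le w_i\langle\nu_i,y_l-y_{i+1}\rangle\ \text{ for all }l>i+1,\qquad\frac{\log(H_i/H_{i+1})}{\log(1+w_i^2)}\in\mathbb N.\tag{13}$$

This can be done successively. Indeed, if $H_i$ is fixed and $H_{i+1}\to0+$, then $w_i\to H_i/\ell_i>0$. The inequalities eventually hold by (12), and the quotient is continuous and tends to infinity.

Taking $l=i+2$ in (13), we see that $w_{i+1}\le H_{i+1}/\ell_{i+1}\le w_i$.

Write points of $Y\times\mathbb R^2$ as $(y,h)$ with $y\in Y\times\mathbb R$. Define

$$C_1=\{h=0\},\quad C_2=\operatorname{conv}\{(y_i,H_i):0\le i\le n\},\quad x_0=(y_0,0),\quad\widehat z=(y_n,0).$$

For each $i<n$, we have

$$C_2\subset\{(y,h):\ h+w_i\langle\nu_i,y-y_i\rangle\ge H_i\}.\tag{14}$$

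It suffices to check the points $(y_l,H_l)$. Equality holds for $l=i$ and $l=i+1$. For $l>i+1$, use (13) and $H_l\ge0$. For $l<i$, use $H_l-H_i=\sum_{j=l}^{i-1}w_j\ell_j\ge w_i\|y_l-y_i\|$.

Let $(y,h)$ lie on the segment from $(y_i,H_i)$ to $(y_{i+1},H_{i+1})$, and suppose that $h'=h/(1+w_i^2)\ge H_{i+1}$. Put $y'=y+w_ih'\nu_i$. Then $(y',h')$ lies on the same segment, and

$$(y',h')-(y,0)=h'(w_i\nu_i,1)$$

is an inner normal of the half-space in (14). Hence the projection of $(y,0)$ onto $C_2$ is $(y',h')$, whose projection onto $C_1$ is $(y',0)$.

By the integrality condition in (13), alternating projections started at $x_0$ pass through $(y_0,0),\dots,(y_{n-1},0)$ in this order. They form an exact trajectory, since each iterate lies in one set and is projected onto the other. Let $k_j$ be the time of the visit to $(y_i,0)$, where $i=\min\{\lfloor\tau_j/\delta\rfloor,n-1\}$. Both estimates follow from $B\delta+bL\le\eta$. □

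Call a curve $\gamma$ on the unit sphere a *block* if, for each $u$, the function $t\mapsto\langle\gamma(t),\gamma(u)\rangle$ is nonnegative and nondecreasing on $[0,u]$. A block is self-contracted and has diameter at most $\sqrt2$. A constant curve on the sphere is a block. For constant blocks, the next lemma produces an initial piece of Hundal's curve [9].

**Lemma 3.** *Let finitely many blocks lie in mutually orthogonal subspaces. Join the end of each to the start of the next by a quarter of a great circle. The resulting curve is a block.*

**Proof.** By induction, it suffices to consider two blocks $\gamma_1,\gamma_2$. Let $e$ be the end of $\gamma_1$ and $f$ the start of $\gamma_2$. The arc is $e\cos s+f\sin s$, $0\le s\le\pi/2$.

For a point of $\gamma_1$ there is nothing to check. The inner product with the point $e\cos s_0+f\sin s_0$ equals $\langle\gamma_1(t),e\rangle\cos s_0$ along $\gamma_1$ and $\cos(s_0-s)$ along the arc. The inner product with $\gamma_2(u)$ equals $0$ along $\gamma_1$, then $\langle f,\gamma_2(u)\rangle\sin s$, and then $\langle\gamma_2(t),\gamma_2(u)\rangle$. All these functions are nonnegative and nondecreasing on the relevant intervals. □

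Our other blocks are screw lines in the sense of [17]. Given finitely many $c_l,\lambda_l>0$ with $\sum c_l\le1/2$, put

$$\gamma(t)=\Big(\big(1-\textstyle\sum_l c_l\big)^{1/2},\ \big(\sqrt{c_l}\cos\lambda_lt,\ \sqrt{c_l}\sin\lambda_lt\big)_l\Big),\qquad g(t)=\sum_lc_l\lambda_l\sin\lambda_lt.\tag{15}$$

For $t\le u$,

$$\langle\gamma(t),\gamma(u)\rangle=1-\sum_lc_l\big(1-\cos\lambda_l(u-t)\big)=1-\int_0^{u-t}g(s)\,ds.\tag{16}$$

The middle expression is nonnegative. So $\gamma$ is a block on $[0,1]$ whenever $g\ge0$ there.

For $n\ge4$, put $F_n(t)=\sum_{j=1}^nj^{-1}\sin jt$. Every term is nonnegative on $[0,\pi/n]$, and

$$F_n(t)\ge1/3,\qquad\pi/n\le t\le1.\tag{17}$$

Indeed, on this interval the full series has sum $(\pi-t)/2>1.07$. By Abel summation, its tail is at most $1/((n+1)\sin(t/2))$ in absolute value. This is less than $0.7$, because $\sin(t/2)\ge0.47t$.

**Proof of Theorem 2.** For an integer $q\ge1$, put $n=4q$. In (15), take the pairs $(c,\lambda)=(1/(4j^2),j)$, $1\le j\le n$, and one additional pair $(1/(12n),n)$. Then

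$$\sum_lc_l\le\frac{\pi^2}{24}+\frac1{48}<\frac12,\qquad g(t)=\frac14\Big(F_n(t)+\frac13\sin nt\Big)\ge0\ \text{ on }[0,1].$$

Denote the resulting block by $\gamma_q$. We call the plane of the additional pair *distinguished*, and likewise its first coordinate, $\cos(nt)/\sqrt{12n}$. Between the times $0,\pi/n,\dots,q\pi/n$, this coordinate makes $q$ jumps of size $(12q)^{-1/2}$.

(i) Let $e_i$ be orthonormal eigenvectors of $T^*T$ corresponding to the finitely many singular values $\sigma_i\ge6\epsilon/R$. We may assume that there is at least one. Then $\|Tv\|\ge\sigma_i|\langle v,e_i\rangle|$ for all $v$. Put

$$q_i=\Big\lfloor\frac{\sigma_i^2R^2}{28\epsilon^2}\Big\rfloor\ge\frac{\sigma_i^2R^2}{56\epsilon^2}.$$

Place the blocks $\gamma_{q_i}$ in mutually orthogonal finite-dimensional subspaces of $X$, with the distinguished coordinate of the $i$th block along $e_i$. Join them by Lemma 3 and multiply the curve by $2R/3$.

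The result is self-contracted and has diameter less than $R$. Along the $i$th block, its image under $T$ makes $q_i$ jumps of size at least $\sigma_iR/\sqrt{27q_i}>\epsilon$. Write $X=Y\times\mathbb R^2$ with the curve in $Y$, and apply Lemma 2 to the ends of these jumps. For small $\eta$, we obtain a two-set trajectory with $J_\epsilon(Tx)\ge\sum_iq_i$.

(ii) By the spectral theorem, there are $\sigma>0$ and an infinite-dimensional subspace on which $\|Tv\|\ge\sigma\|v\|$. Regard $N+1$ orthonormal vectors in it as constant blocks. Joining, scaling and applying Lemma 2 as in (i), we get $J_{\sigma R/2}(Tx)\ge N$.

(iii) Fix $N\ge2$. Join the blocks $\gamma_{q_1},\dots,\gamma_{q_N}$ by Lemma 3, inserting a constant block of duration $1$ between consecutive ones. All these blocks are placed in mutually orthogonal subspaces. We obtain a block $\gamma$ on $[0,L]$, where $L$ depends only on $N$. Choose the numbers $n_i=4q_i$ so that $n_{i+1}\ge L^4n_i$.

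Let $\psi_i(t)\in\mathbb R^2$ be the component of $\gamma(t)$ in the $i$th distinguished plane, and let $\gamma^\perp(t)$ be the component orthogonal to all these planes. The function $\psi_i$ vanishes outside an interval $I_i$, and these intervals are at mutual distance at least $1$. Moreover, $\|\psi_i\|\le n_i^{-1/2}$ and $\|\psi_i'\|\le n_i^{1/2}$.

We now identify the distinguished planes and add a slow drift:

$$\xi(t)=\Big(\gamma^\perp(t),\ \sum_i\psi_i(t),\ t/L\Big).$$

For $t<u$, at points of differentiability,

$$\langle\xi'(t),\xi(u)-\xi(t)\rangle=\langle\gamma'(t),\gamma(u)-\gamma(t)\rangle+\sum_{i\ne l}\langle\psi_i'(t),\psi_l(u)\rangle+\frac{u-t}{L^2}.$$

The first term is nonnegative. The sum vanishes unless $t\in I_i$ and $u\in I_l$ with $i<l$. In that case it is at least $-(n_i/n_l)^{1/2}\ge-L^{-2}$, while $u-t\ge1$. Hence $\xi$ is self-contracted.

The first two components of $\xi(t)$ form a unit vector, so $\|\xi(0)-\xi(L)\|<3$. Along each $\gamma_{q_i}$, the first coordinate of $\sum_l\psi_l$ makes $q_i$ jumps whose squares add up to $1/12$. Embed $(R/3)\xi$ in $X$ with this coordinate along $e$. For small $\eta$, Lemma 2 gives a two-set trajectory with

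$$V_2(\{\langle x_k,e\rangle\})\ge NR^2/109.$$

Since $N$ is arbitrary, the proof is complete. □

Theorems 1 and 2 together characterize the operators that satisfy a jump inequality.

**Proposition 2.** *Let $X$ be infinite-dimensional and let $T$ be a bounded operator. Then*

$$\frac1{56}\|T\|_2^2\le\sup\frac{\epsilon^2J_\epsilon(Tx)}{R^2}\le5000\|T\|_2^2.$$

*Here the supremum is over all $\epsilon>0$, all consistent families of closed convex sets, and all exact trajectories of nearest-point projections that start within distance $R$ of a common point. In particular, it is finite if and only if $T$ is Hilbert–Schmidt.*

**Proof.** The upper bound is Theorem 1. For compact $T$, let $\epsilon\to0$ in Theorem 2(i). For other $T$, use Theorem 2(ii). □

## 4. The Third Main Result

The blocks of Section 3 use many dimensions besides the observed ones. To test Proposition 1(ii), the whole construction must fit into $\mathbb R^d$. We achieve this by sampling the frequencies at random, in the manner of Maurey's empirical method.

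We also use the following result of [13], which extends [12]. For each $d$ there is a constant $K_d$ such that every finite sequence $\{y_i\}\subset\mathbb R^d$ with $\|y_{i+1}-y_l\|\le\|y_i-y_l\|$ for all $i<l$ satisfies

$$\sum_i\|y_{i+1}-y_i\|\le K_d\operatorname{diam}\{y_i\}.\tag{18}$$

**Theorem 3.** *Let $X=\mathbb R^d$ with $d\ge2$, and let $R>0$.*

*(i) There is an absolute constant $c>0$ such that, for each $\epsilon\in(0,R/12]$, some two-set trajectory satisfies*

$$J_\epsilon(x)\ge c\Big(1+\frac d{\log^3(R/\epsilon)}\Big)\frac{R^2}{\epsilon^2}.$$

*(ii) If $d\ge4$, then some two-set trajectory satisfies $J_{0.9R}(x)\ge d-3$.*

*(iii) For any family satisfying (A1), each exact trajectory with $\|x_0-\widehat z\|\le R$ satisfies, for all $\epsilon>0$,*

$$J_\epsilon(x)\le\frac{1800R^2}{\bar c^2\epsilon^2}+\frac{6K_dR}\epsilon,\qquad V_2(x)\le(600\bar c^{-2}+12K_d)R^2.$$

**Proof.** (i) First take two lines through $0$ at an angle $\omega$ with $\sin\omega=2\epsilon/R$, and start on one of them at distance $R$ from $0$. Then $a_k^2=4\epsilon^2(1-4\epsilon^2/R^2)^k$, which is at least $\epsilon^2$ for $k\le3R^2/(16\epsilon^2)$. Thus

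$$J_\epsilon(x)\ge3R^2/(16\epsilon^2).\tag{19}$$

For the term involving $d$, put

$$q=\Big\lfloor\frac{R^2}{126\epsilon^2}\Big\rfloor\ge1,\quad n=7q,\quad\Omega=\sum_{j=1}^n\frac1j,\quad m=\lfloor288\,\Omega^2\log(24n^2)\rfloor+1.$$

Let $\lambda_1,\dots,\lambda_m$ be independent random variables, each taking the value $j\in\{1,\dots,n\}$ with probability $1/(j\Omega)$. Define

$$\widehat F(t)=\frac\Omega m\sum_{l=1}^m\sin\lambda_lt,\qquad Z=\frac\Omega m\sum_{l=1}^m\frac1{\lambda_l}.$$

The mean of $Z$ is $\sum_{j\le n}j^{-2}<2$, so $Z\le4$ with probability greater than $1/2$.

The variable $\widehat F(t)$ is an average of $m$ independent variables with values in $[-\Omega,\Omega]$ and mean $F_n(t)$. By (17) and Hoeffding's inequality [18], for each $t\in[\pi/n,1]$,

$$\mathbb P\{\widehat F(t)<1/4\}\le\exp\big(-m/(288\,\Omega^2)\big)<\frac1{24n^2}.$$

Choose at most $12n^2$ points in $[\pi/n,1]$ such that every point of this interval is within $1/(12n^2)$ of one of them. With probability greater than $1/2$, we have $\widehat F\ge1/4$ at all these points. Since $|\widehat F'|\le n\Omega\le n^2$, there is a choice of frequencies for which

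$$Z\le4,\qquad\widehat F\ge1/6\ \text{ on }[\pi/n,1].$$

Also, $\widehat F\ge0$ on $[0,\pi/n]$, because $\lambda_l\le n$.

Use these frequencies in (15), with $c_l=\Omega/(8m\lambda_l)$. Then $\sum c_l=Z/8\le1/2$ and $g=\widehat F/8$. We obtain a block $\gamma$ on $[0,1]$ in dimension

$$d_0=2m+1\le K\log^3(R/\epsilon),$$

where $K$ is an absolute constant. By (16),

$$\|\gamma(t+2\pi/n)-\gamma(t)\|^2=2\int_0^{2\pi/n}g(s)\,ds\ge\frac\pi{24n}>\frac1{56q}.$$

Since $2\pi q/n<1$, the curve $(2R/3)\gamma$ makes $q$ jumps of size greater than $R/\sqrt{126q}\ge\epsilon$.

If $d\ge d_0+2$, join $\lfloor(d-2)/d_0\rfloor\ge d/(4d_0)$ orthogonal copies of $\gamma$ in $\mathbb R^{d-2}$, multiply by $2R/3$, and apply Lemma 2. This gives a two-set trajectory with

$$J_\epsilon(x)\ge\frac{qd}{4d_0}\ge\frac{dR^2}{1008K\epsilon^2\log^3(R/\epsilon)}.$$

The larger of this bound and (19) proves (i). If $d<d_0+2$, then $d\le2K\log^3(R/\epsilon)$, and (19) alone suffices.

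(ii) Join $d-2$ orthonormal vectors of $\mathbb R^{d-2}$ by Lemma 3 and multiply by $2R/3$. This curve makes $d-3$ jumps of size $2\sqrt2R/3>0.9R$. Apply Lemma 2.

(iii) Here $a_k=r_k$. Put $m_0=0$, and let $m_{i+1}$ be the first $k>m_i$ with $r_k<\bar cr_{m_i}/2$, as long as such an index exists. Let $G=\{m_i\}$. For $m_i\le k<m_{i+1}$, or for all $k\ge m_i$ if $m_i$ is the last element of $G$, we have

$$a_k\ge\bar cr_{m_i}/2.\tag{20}$$

By Lemma 1 and (2), the quadratic variations of $x$ over the gaps of $G$ have sum at most $200R^2/\bar c^2$.

If $l\ge i+2$ and $m_i\le k<m_{i+1}$, then (20) gives

$$2r_{m_l}\le2(\bar c/2)^2r_{m_i}\le\bar ca_k.$$

By (4), it follows that $\|x_{m_{i+1}}-x_{m_l}\|\le\|x_{m_i}-x_{m_l}\|$. This is also true for $l=i+1$. Hence (18) yields

$$\sum_i\|x_{m_{i+1}}-x_{m_i}\|\le2K_dR.$$

Split the intervals of a system as in Section 2. Over the pieces lying in gaps, the squared displacements have sum at most $200R^2/\bar c^2$. Over the other pieces, the displacements have sum at most $2K_dR$, and each is at most $2R$. Every interval has at most three pieces, so both estimates follow. □

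Assertion (ii) and Proposition 1(iv) show that, for each fixed $p>2$, the worst-case value of $V_p(x)/R^p$ over exact trajectories of nearest-point projections in $\mathbb R^d$ has exact order $d$. Assertion (iii) shows that the logarithmic factor in (i) cannot simply be deleted. For fixed $d$ and $\epsilon\to0$, the coefficient of $\epsilon^{-2}$ is bounded independently of $d$.

## 5. Conclusions

In a Hilbert space, and with tolerances $O(k^{-1/2})$, the step count of [6] extends to a count of jumps once the trajectory is observed through a Hilbert–Schmidt operator. Our examples mark the limits of this extension. In infinite dimensions, the class of operators cannot be enlarged, the Hilbert–Schmidt norm gives the correct constant up to an absolute factor, and the count cannot be replaced by a sum of squares. Monotone tolerances that are not $O(k^{-1/2})$ destroy the estimate already in dimension three.

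In $\mathbb R^d$, the upper and lower bounds for the number of jumps still differ by a factor of order at most $\log^3(R/\epsilon)$. We have not determined the best dependence on $\bar c$ and $D$, or the growth in $d$ of the worst-case quadratic variation.
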